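# Persistent non-closedness of convex bodies and cones under linear mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors proved that a closed convex cone in $\mathbb R^n$ has closed image under a dense open set of linear mappings. We show that the opposite behaviour occurs in a class of Banach spaces not containing $c_0$. Let $X$ be separable and fail the Radon–Nikodým property, suppose that $X^{**}/X$ has type $q>1$ (as it does when $X$ has type $q$), and let $d>q/(q-1)$ be an integer. Then $X$ has an equivalent norm whose unit ball has non-closed image under *every* bounded linear mapping of finite rank greater than $d$. For this norm no subspace of finite codimension greater than $d$ is proximinal. Moreover, $X$ contains a closed convex cone with a bounded base such that, for $m\ge 2d+6$ and a dense open set of mappings into $\mathbb R^m$, the image is closed only when it is all of $\mathbb R^m$. For the predual of the James tree space the same conclusions hold with $d=2$.

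**AMS subject classification:** Primary 46B20, 46B22; Secondary 41A65, 47N10.

**Keywords:** closed convex cone; linear mapping; proximinal subspace; norm-attaining functional; Radon–Nikodým property; type.

## 1 Introduction

All Banach spaces are real. We write $B_X$ for the closed unit ball of $X$, and $L(X,\mathbb R^m)$ for the bounded linear mappings with the operator norm. The Euclidean norm is $|\cdot|$, and $\mathcal H^d$ is $d$-dimensional Hausdorff measure. A subspace of $X$ is *proximinal* if every point of $X$ has a nearest point in it. A Banach space has *type* $q\in(1,2]$ if there is a constant $t_q$ such that, averaging over all choices of signs,
$$\operatorname{Ave}\Big\|\sum\pm x_i\Big\|\le t_q\Big(\sum\|x_i\|^q\Big)^{1/q}$$
for all finite families $(x_i)$. We abbreviate the Radon–Nikodým property to RNP.

Borwein and Moors [4] showed that, for a closed convex cone $K\subseteq\mathbb R^n$, the mappings $T$ with $T(K)$ closed contain a dense open set. They sharpened this in [5], and Dinh and Pham [7] extended it to all closed convex sets. So in finite dimensions a non-closed image can always be repaired by perturbing the mapping. Optimization problems with finitely many constraints are often posed in a Banach space. There one must first ask whether a closed convex set has *any* closed image of a given dimension.

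For unit balls this is a question of Singer: if $T$ has finite rank, then $T(B_X)$ is closed exactly when $\ker(T)$ is proximinal. Read [17] renormed $c_0$ so that this never happens in rank two or more. Rmoutil [18] showed that the norm-attaining functionals of Read's space contain no two-dimensional subspace, answering a question of Godefroy. Kadets, López, Martín and Werner [9] extended the construction to all subspaces of $\ell_\infty$ that contain $c_0$; see also [12]. The published examples known to us all contain $c_0$. It is therefore natural to hope that a strong geometric hypothesis, such as type 2, excludes the phenomenon.

We show that it does not, once the rank is large enough. If $X$ is separable, fails the RNP, and $X^{**}/X$ has type $q$, then some equivalent unit ball of $X$ has no closed image of finite dimension greater than $1+q/(q-1)$. In particular, there is a space of type 2 with no proximinal subspace of finite codimension four or more. None of these spaces contains $c_0$. In the same spaces, and for somewhat larger $m$, we construct a closed convex cone for which the mappings into $\mathbb R^m$ with closed image are not even dense.

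The method differs from that of [9, 17], which needs the norm-attaining functionals to have a small linear span. We place ellipsoids of varying sizes at the nodes of a tree in $X$. If the finite-dimensional images of the tree have small Hausdorff dimension, then almost every supporting functional selects a single branch, along which its maximizing sequences escape from $X$. The main work is to find such a tree in every space of the above class.

## 2 Two Model Examples

Let $\mathcal S$ be the set of finite strings of zeros and ones. We write $|s|$ for the length of $s$, and $s\preceq t$ if $t$ extends $s$. A *branch* is an element $\beta$ of $\{0,1\}^{\mathbb N}$, and $\beta|n$ is its initial string of length $n$.

A *tree* in $X$ is a bounded family $(y_s)_{s\in\mathcal S}$ with $y_s=(y_{s0}+y_{s1})/2$ for all $s$. Put $C_s:=\operatorname{conv}\{y_t:t\succeq s\}$. We call the tree

- *escaping*, with constant $c>0$, if $\sup_n\operatorname{dist}(x,C_{\beta|n})\ge c$ for every $x\in X$ and every branch $\beta$;
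- *$d$-thin*, for an integer $d\ge1$, if the closure of $\{Ty_s:s\in\mathcal S\}$ is $\mathcal H^d$-null for every $m$ and every $T\in L(X,\mathbb R^m)$.

Both properties survive translation of the tree. They also survive passage to a larger Banach space, with $c$ replaced by $c/2$. Indeed, if $\sup_n\operatorname{dist}(x,C_{\beta|n})<c/2$, then some point $y$ of the original space has $\|x-y\|<c/2$, and so $\sup_n\operatorname{dist}(y,C_{\beta|n})<c$.

**Example 1** Let $X=c_0(\mathcal S)$, with unit vectors $e_t$, and put
$$y_s:=\sum_{t\preceq s}e_t+\sum_{t\succ s}2^{|s|-|t|}e_t.\tag{1}$$
This is a tree. The coordinate at $s$ equals $1$ on $C_s$, while the coordinates of any $x\in X$ tend to zero along each branch. So the tree is escaping with $c=1$.

A *segment* is a set $\{t:t_1\preceq t\preceq t_2\}$. For $f\in X^*$ let $r_s(f)$ be the supremum of $|\sum_{t\in I}f(e_t)|$ over segments $I$ consisting of proper extensions of $s$. If $s'\succeq s$, then $f(y_{s'})$ is a limit of averages of sums of $f(e_t)$ along initial segments through $s$. Hence
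$$\Big|f(y_{s'})-\sum_{t\preceq s}f(e_t)\Big|\le r_s(f).$$
For $T=(f_1,\dots,f_m)$, the closure of $\{Ty_s\}$ is therefore covered by a finite set together with sets of diameter at most $2\sum_i r_s(f_i)$, where $|s|=n$. Since
$$\sum_{|s|=n}r_s(f)\le\sum_{|t|>n}|f(e_t)|\to0,$$
the tree is $1$-thin. □

**Example 2** The James tree space $JT$ is the completion of the finitely supported functions on $\mathcal S$ under
$$\|f\|:=\sup\Big(\sum_j\Big(\sum_{t\in I_j}f(t)\Big)^2\Big)^{1/2},$$
the supremum being over families of disjoint segments $I_j$. Let $JT_*$ be the closed span in $JT^*$ of the coordinate functionals $e_t$. Its dual is $JT$, and $(JT_*)^{**}/JT_*$ is isomorphic to a Hilbert space [11].

Define $y_s$ by (1). The terms of length $|s|+k$ have a sum of norm at most $2^{-k/2}$, so we obtain a tree in $JT_*$. The arguments of Example 1 apply again, except that now
$$\sum_{|s|=n}r_s(f)^2\le\|f\,\mathbf 1_{\{|t|>n\}}\|^2\to0.$$
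Thus the tree is escaping and $2$-thin. □

## 3 Preliminary Results

The first result says that, in a family of balls whose centres form a small set, balls of different radii almost never support the convex hull in the same direction. Some smallness is needed, because a small ball can roll around inside a large one.

**Proposition 1** *Let $m\ge2$, let $N\subseteq\mathbb R^m$ be $\mathcal H^{m-1}$-null, and let $\Gamma\subseteq N\times[0,\infty)$ be nonempty and compact. Then for almost every unit vector $u$, all maximizers $(b,\lambda)\in\Gamma$ of $\langle b,u\rangle+\lambda$ have the same $\lambda$.*

**Proof:** The function $\sigma(u):=\max_{(b,\lambda)\in\Gamma}(\langle b,u\rangle+\lambda|u|)$ is convex and positively homogeneous. It is therefore differentiable at almost every unit vector.

For $\eta>0$ let $U_\eta$ consist of the unit vectors $u$ at which $\sigma$ is differentiable and which have maximizers $(b_u,\lambda_u)$ and $(b',\lambda')$ with $\lambda'\ge\lambda_u+\eta$. For such $u$,
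$$b_u+\lambda_uu=\nabla\sigma(u)=b'+\lambda'u.$$
So for $u,v\in U_\eta$,
$$\langle b_v,v\rangle+\lambda_v\ge\langle b',v\rangle+\lambda'
=\langle b_u,v\rangle+\lambda_u+\tfrac12(\lambda'-\lambda_u)|u-v|^2.$$
Adding the corresponding inequality with $u$ and $v$ exchanged gives $\langle b_v-b_u,v-u\rangle\ge\eta|u-v|^2$. Hence $|u-v|\le|b_u-b_v|/\eta$. Thus $U_\eta$ is a Lipschitz image of a subset of $N$, and is $\mathcal H^{m-1}$-null. Now take $\eta=1,\frac12,\frac13,\dots$ □

For cones, a change of radius can be undone by rescaling a generator. We therefore vary the shape as well, at some cost in the dimension.

**Proposition 2** *Let $d\ge1$ and $m\ge2d+6$. Let $D$ be an $m\times m$ diagonal matrix with distinct positive diagonal entries, and put $\psi_\lambda(u):=\langle(I+\lambda D)u,u\rangle^{1/2}$. Let $N\subseteq\mathbb R^m$ be $\mathcal H^d$-null and let $\Gamma\subseteq N\times[0,1]$ be nonempty and compact. For $\gamma=(b,\lambda)$ put $g_\gamma(u):=\langle b,u\rangle-\psi_\lambda(u)$, and suppose that the convex cone*
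$$Y:=\{u:g_\gamma(u)\ge0\text{ for all }\gamma\in\Gamma\}$$
*has interior points. Then for $\mathcal H^{m-1}$-almost every $u\in\partial Y$, all $\gamma\in\Gamma$ with $g_\gamma(u)=0$ have the same $\lambda$.*

**Proof:** Put $r:=d+2$. Call $u\in\partial Y\setminus\{0\}$ *regular* if $Y$ has only one supporting hyperplane at $u$. Almost every point of $\partial Y$ is regular.

(a) Fix an $r$-dimensional subspace $V$ and $\eta>0$. Let $W=W(V,\eta)$ consist of those $u\in Y$ for which there are $\gamma,\gamma'\in\Gamma$ and $\kappa\in[0,1/\eta]$ with
$$g_\gamma(u)=0,\qquad (g_\gamma-\kappa g_{\gamma'})(u+v)\ge\eta|v|^2\quad(v\in V,\ |v|\le\eta).$$
By compactness, $W$ is closed. Choose such a $\gamma=\gamma(u)$ for each $u\in W$.

Suppose that $u,u'\in W$, $u'-u\in V$ and $|u'-u|\le\eta$. Put $h:=g_{\gamma(u)}-g_{\gamma(u')}$. Since every $g_\gamma$ is nonnegative on $Y$,
$$\eta|u'-u|^2\le g_{\gamma(u)}(u')+g_{\gamma(u')}(u)=h(u')-h(u)\le L\,|\gamma(u)-\gamma(u')|\,|u'-u|.$$
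The constant $L$ exists because $\partial\psi_\lambda/\partial\lambda$ is Lipschitz on $\mathbb R^m$, uniformly for $\lambda\in[0,1]$. Thus $W$ meets each translate of $V$ in a countable union of Lipschitz images of subsets of $\Gamma$. As $\mathcal H^{d+1}(N\times[0,1])=0$, each of these intersections is $\mathcal H^{r-1}$-null.

Let $e\in V$ be a unit vector and let $\pi$ be the orthogonal projection onto $e^\perp$. The $\sigma$-compact set $\pi(W)$ meets each translate of $\pi(V)$ in a null set, so it is null by Fubini's theorem. The Jacobian of $\pi$ on $\partial Y$ is nonzero wherever $e$ is not tangent to $Y$. Apply the area formula, letting $e$ run through a basis of $V$. We find that the regular points in $W$ whose tangent hyperplane does not contain $V$ form an $\mathcal H^{m-1}$-null set.

(b) Let $u$ be regular, and suppose that $g_\gamma(u)=g_{\gamma'}(u)=0$ with $\lambda\ne\lambda'$. By concavity, both gradients at $u$ are inner normals to $Y$. They are nonzero, since otherwise one of the two functions would vanish throughout $Y$. So $\nabla g_\gamma(u)=\kappa\nabla g_{\gamma'}(u)$ for some $\kappa>0$, and $g_\gamma-\kappa g_{\gamma'}$ vanishes to first order at $u$. Up to a matrix of rank at most two, its Hessian at $u$ is
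$$\frac{\kappa}{\psi_{\lambda'}(u)}(I+\lambda'D)-\frac1{\psi_\lambda(u)}(I+\lambda D).$$
This is a nontrivial combination of $I$ and $D$, so it has rank at least $m-1$. The Hessian therefore has rank at least $m-3\ge2r-1$, and is definite on some $r$-dimensional subspace $V$. Exchanging $\gamma$ and $\gamma'$ if necessary, we may assume it is positive definite there.

This condition is open in $V$. We may thus take $V$ from a fixed countable dense family, and not contained in the tangent hyperplane at $u$. By Taylor's theorem, $u\in W(V,1/j)$ for some $j\in\mathbb N$. The result follows from (a). □

The next observation turns information about maximizing sequences into information about maximizers.

**Proposition 3** *Let $A\subseteq X$ be bounded, let $C\subseteq X$ be convex, both nonempty, and let $f\in X^*$. Suppose that every sequence $(a_i)$ in $A$ with $f(a_i)\to\sup_Af$ eventually satisfies $\operatorname{dist}(a_i,C)\le r$. If $f$ attains its supremum over $\overline{\operatorname{conv}}\,A$ at $x$, then $\operatorname{dist}(x,C)\le r$.*

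**Proof:** There is $\eta>0$ such that $\operatorname{dist}(a,C)\le r$ whenever $a\in A$ and $f(a)>\sup_Af-\eta$. Write $x$ as a limit of convex combinations of points of $A$. The total weight of the points with $f(a)\le\sup_Af-\eta$ tends to zero. It remains to note that $\operatorname{dist}(\cdot,C)$ is convex, continuous, and bounded on $A$. □

To label the ellipsoids we use $\tau(s):=\sum_{j\le|s|}s(j)3^{-j}\in[0,\frac12]$. Note that $\tau(s0)=\tau(s)<\tau(s1)$. The same formula defines a homeomorphic embedding of $\{0,1\}^{\mathbb N}$ in $\mathbb R$. This gives the following fact.

$(*)$ *If $|s_i|\to\infty$ and $\tau(s_i)$ converges, then there is a branch $\beta$, depending only on the limit, such that for each $n$ we eventually have $s_i\succeq\beta|n$.*

We shall also use four known theorems.

**(A)** If $X$ fails the RNP, then for some $\delta>0$ there is a $B_X$-valued martingale $(M_n)$, relative to finite $\sigma$-algebras, with $\|M_{n+1}-M_n\|\ge\delta$ everywhere [3, Chapter 5]. We realize it on the compact metrizable space $\Omega$ of decreasing sequences of atoms, with Borel probability $\mu$. Each $M_n$ is then continuous and takes finitely many values.

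**(B)** (Talagrand [19]) If $X$ does not contain $\ell_1$ and $(M_n)$ is bounded in $L^1(\mu;X)$, then there are $N_k\in\operatorname{conv}\{M_n:n\ge k\}$ such that $(N_k(\omega))$ is weakly Cauchy for almost every $\omega$.

**(C)** (Mycielski [14]) If $\mu$ is an atomless Borel probability on a Polish space $\Omega$ and $R_n\subseteq\Omega^n$ has full measure for each $n$, then there is a Cantor set all of whose $n$-tuples of distinct points lie in $R_n$, for every $n$. We also need the following consequence of its category counterpart [10, §19]: if a finite product of Cantor sets is covered by countably many Borel sets, then one of them contains a product of Cantor subsets of the factors.

**(D)** (Argyros, Dodos and Kanellopoulos [1], applied through [15]) Let $(x_s)_{s\in\mathcal S}$ be bounded in a separable Banach space $X$ not containing $\ell_1$. There is an injection $s\mapsto t_s$ of $\mathcal S$ into itself, preserving extension, lexicographic order and equality of lengths, with two properties. First, $z_\beta:=w^*\text{-}\lim_nx_{t_{\beta|n}}$ exists in $X^{**}$ for every branch $\beta$. Second, $\beta\mapsto z_\beta$ has weak\* limits from the left and from the right, in the lexicographic order, at every branch that can be approached from that side.

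## 4 The Main Results

We first construct the trees. The use of a martingale to find points of $X^{**}$ far from $X$ is classical; compare [6]. Perfect unconditional families appear, for a different purpose, in [2]. Here we obtain unconditionality in $X^{**}/X$ from independent copies of a martingale limit, and convert it into a bound on Hausdorff dimension.

**Lemma 1** *Suppose that $X$ is separable, that $X$ fails the RNP, and that $X^{**}/X$ has type $q\in(1,2]$. Put $p:=q/(q-1)$. Then $X$ contains an escaping tree which is $d$-thin for every integer $d>p$.*

**Proof:** For a closed subspace $Z$ of $X$, the space $Z^{**}/Z$ embeds isomorphically in $X^{**}/X$. Both $\ell_1^{**}/\ell_1$ and $\ell_\infty/c_0$ contain $\ell_1$, so $X$ contains neither $\ell_1$ nor $c_0$. Fix a dense sequence $(v_j)$ in $X$ and a countable set $G\subseteq B_{X^*}$ with $\|x\|=\sup_{g\in G}g(x)$ for all $x\in X$. We regard elements of $X^*$ as functions on $X^{**}$.

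(a) *A random point of $X^{**}$.* Take $(M_n)$ from (A) and $(N_k)$ from (B). On a Borel set $\Omega_0$ of full measure put
$$z(\omega):=w^*\text{-}\lim_kN_k(\omega)\in B_{X^{**}}.$$
If a sequence $(x_k)$ in $X$ converges weak\* to $z$, then separation gives $\|z\|=\sup_k\operatorname{dist}(0,\operatorname{conv}\{x_l:l\ge k\})$. Hence $\|\sum_i\alpha_iz(\omega_i)-v_j\|$ and $\operatorname{dist}(\sum_i\alpha_iz(\omega_i),X)$ are Borel functions of $(\omega_1,\dots,\omega_n)$.

Write $E_n$ for the conditional expectations associated with $(M_n)$. For a Borel set $A$ and $l\ge n$,
$$\Big\|\int_A(M_l-M_n)\,d\mu\Big\|=\Big\|\int(E_l\mathbf 1_A-E_n\mathbf 1_A)M_l\,d\mu\Big\|\le\|E_l\mathbf 1_A-E_n\mathbf 1_A\|_1.$$
So $\int_AM_n\,d\mu$ converges in norm, and therefore
$$\text{the weak* integral of $z$ over every Borel set belongs to $X$.}\tag{2}$$
Also $f(M_n)=E_nf(z)$ for every $f\in X^*$.

Put $\rho_j:=\sup_{g\in G}g(z-v_j)$. Then $\|M_n-v_j\|\le E_n\rho_j$, so $\delta\le E_n\rho_j+E_{n+1}\rho_j$. Letting $n\to\infty$ gives $\rho_j\ge\delta/2$ almost everywhere. After shrinking $\Omega_0$ we have
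$$\text{for all $\omega\in\Omega_0$ and all $j$ there is $g\in G$ with }g(z(\omega)-v_j)\ge\delta/3.\tag{3}$$
In particular $z(\omega)\notin X$ on $\Omega_0$. By (2), $\mu$ has no atoms.

(b) *Independent copies.* Let $w$ be zero or a finite sum of vectors $\pm z(\omega_i)$. We claim that, for almost every $\omega$,
$$\operatorname{dist}(w\pm z(\omega),X)\ge\operatorname{dist}(w,X).$$
Otherwise there are a sign, an index $j$ and $r<\operatorname{dist}(w,X)$ such that $\|w\pm z(\omega)-v_j\|\le r$ on a set of positive measure. Averaging over that set and using (2) gives $\operatorname{dist}(w,X)\le r$, a contradiction.

By Fubini's theorem, almost every $(\omega_1,\dots,\omega_n)$ has the following property: deleting terms from a signed sum of the $z(\omega_i)$ never increases its distance from $X$. Splitting a signed sum into its positive and negative terms, we obtain
$$\operatorname{dist}\Big(\sum z(\omega_i),X\Big)\le2\operatorname{dist}\Big(\sum\pm z(\omega_i),X\Big)$$
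for every choice of signs. Average over the signs and use the type of $X^{**}/X$. With $C:=2t_q+1$, almost every $n$-tuple satisfies
$$\operatorname{dist}\Big(\sum_{i=1}^nz(\omega_i),X\Big)<Cn^{1/q}.\tag{4}$$
By (C) there is a Cantor set $P\subseteq\Omega_0$ such that (4) holds for all tuples of distinct points of $P$.

(c) *Making the estimates uniform.* We choose Cantor sets $P_s\subseteq P$, with $P_{s0}$ and $P_{s1}$ disjoint subsets of $P_s$, by induction on $n=|s|$. After splitting the sets of the previous level, shrink them finitely many times using the second part of (C), together with (3) and (4). We can thereby arrange the following.

1. For each nonempty $J\subseteq\{0,1\}^n$ there is $v_J\in X$ with $\|\sum_{s\in J}z(\omega_s)-v_J\|\le C|J|^{1/q}$ for all choices of $\omega_s\in P_s$.
2. For $|s|=n$ and $j\le n$ there is $g\in G$ with $g(z-v_j)\ge\delta/3$ on $P_s$.
3. For $|s|=n$, the function $N_n$ takes a constant value $x_s$ on $P_s$.

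Along each branch, $x_s$ converges weak\* to $z(\omega)$, where $\omega$ is any point common to the corresponding sets $P_s$. Apply (D) to $(x_s)$, and relabel $P_{t_s}$ as $P_s$. Properties 1 and 2 are retained, and $z_\beta\in z(P_s)$ whenever $\beta$ extends $s$.

Let $D_s$ be the weak\* closed convex hull of $\{z_\beta:\beta\text{ extends }s\}$. These sets are weak\* compact and decrease along branches. Properties 1 and 2 give
$$\sum_{s\in J}D_s\subseteq v_J+C|J|^{1/q}B_{X^{**}}\qquad(\varnothing\ne J\subseteq\{0,1\}^n),\tag{5}$$
$$\operatorname{dist}(v_j,D_s)\ge\delta/3\qquad(j\le|s|).\tag{6}$$

(d) *The tree.* For fixed $s$, the weak\* compact sets
$$2^{-k}\sum_{t\succeq s,\ |t|=|s|+k}D_t\qquad(k\ge0)$$
decrease with $k$. By (5), the $k$th lies in a ball of radius $C2^{-k/p}$ centred in $X$. Their intersection is therefore a single point $y_s\in X\cap D_s$. The point $(y_{s0}+y_{s1})/2$ lies in the same intersection, so $(y_s)$ is a tree. Since $C_s\subseteq D_s$ and $(v_j)$ is dense, (6) shows that it is escaping with constant $\delta/3$.

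(e) *Thinness.* Fix $T\in L(X,\mathbb R^m)$ and an integer $d>p$. Note that $d>2$. Put
$$a_s:=\operatorname{diam}T^{**}(D_s),\qquad Q_\beta:=\bigcap_nT^{**}(D_{\beta|n}).$$
The closure $N$ of $\{Ty_s\}$ is contained in $\{Ty_s\}\cup\bigcup_\beta Q_\beta$.

The oscillation of a linear functional on a sum of sets is the sum of its oscillations on them. Applying (5) to each coordinate of $T$, we find $L$ with $\sum_{s\in J}a_s\le L|J|^{1/q}$ for all $n$ and $J\subseteq\{0,1\}^n$. Hence
$$\text{on each level, the $j$th largest of the numbers $a_s$ is at most }Lj^{-1/p}.\tag{7}$$
Since $\operatorname{diam}Q_\beta=\lim_na_{\beta|n}$, it follows that $Q_\beta$ is a singleton for all but countably many $\beta$. By (D), every $Q_\beta$ lies in the convex hull of at most three points, namely $T^{**}z_\beta$ and the images of the one-sided limits at $\beta$.

Suppose that $\mathcal H^d(N)>0$. Frostman's lemma [13, Theorem 8.8] gives a nonzero Borel measure $\nu$ on $N$ with $\nu(E)\le(\operatorname{diam}E)^d$ for all Borel sets $E$. As $d>2$, it vanishes on points and triangles.

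For $\eta>0$ let $F_n$ be the union of the sets $T^{**}(D_s)$ with $|s|=n$ and $a_s\le\eta$. Every singleton $Q_\beta$ lies in $F_n$ for all large $n$. By Fatou's lemma and (7),
$$\nu(N)\le\liminf_n\nu(F_n)\le\sum_{j=1}^\infty\min\{\eta,Lj^{-1/p}\}^d.$$
Since $d>p$, the right side tends to zero with $\eta$. This contradicts $\nu\ne0$. □

We now pass from trees to convex sets, beginning with unit balls.

**Theorem 1** *Suppose that a separable Banach space $X$ contains an escaping $d$-thin tree. Then $X$ has an equivalent norm whose closed unit ball $B$ has the following properties.*

*(i) In each finite-dimensional subspace of $X^*$ of dimension greater than $d$, the functionals that attain their supremum on $B$ form a Lebesgue null set.*

*(ii) If $T$ is a bounded linear mapping from $X$ into a reflexive space, and its rank (finite or infinite) exceeds $d$, then $T(B)$ is not closed.*

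**Proof:** Let $(y_s)$ be the tree, let $c$ be its escaping constant, and put $\varepsilon:=c/3$. Choose a sequence $(w_k)_{k\ge1}$ in $\varepsilon B_X$ which tends to zero, has dense span, and contains the negative of each of its terms. The set
$$E:=\Big\{\sum_k2^{-k}h_kw_k:\sum_kh_k^2\le1\Big\}\subseteq\varepsilon B_X$$
has support function $\psi(f)=(\sum_k4^{-k}f(w_k)^2)^{1/2}$, which is an inner product norm on $X^*$. Put $\lambda_{k,s}:=2^{-k}(1+\tau(s))$ and
$$A:=\bigcup_{\theta=\pm1,\ k\ge1,\ s\in\mathcal S}\big(\theta(w_k+y_s)+\lambda_{k,s}E+\varepsilon B_X\big),\qquad B:=\overline{\operatorname{conv}}\,A.$$
Then $B$ is bounded and symmetric and contains $\varepsilon B_X$. So it is the unit ball of an equivalent norm.

(i) Let $F\subseteq X^*$ have dimension $m>d$. Choose a $\psi$-orthonormal basis $f_1,\dots,f_m$ of $F$ and put $T:=(f_1,\dots,f_m)$. Let $\Gamma$ be the closure of the set of all pairs $(\theta T(w_k+y_s),\lambda_{k,s})$. Its first coordinates lie in
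$$\pm\Big(\big(\{0\}\cup\{Tw_k:k\ge1\}\big)+\overline{\{Ty_s\}}\Big),$$
which is $\mathcal H^{m-1}$-null. By Proposition 1, for almost every unit vector $u$ all maximizers over $\Gamma$ have a common radius $\lambda_*$. Fix such a $u$ and put $f:=T^*u$, so that $\psi(f)=1$. It suffices to show that $f$ does not attain its supremum on $B$.

Put $V(\theta,k,s):=\theta f(w_k+y_s)+\lambda_{k,s}$, and let $(\theta_i,k_i,s_i)$ be any maximizing sequence for $V$. By compactness of $\Gamma$, we have $\lambda_{k_i,s_i}\to\lambda_*$.

Let $W:=\max_k|f(w_k)|$. Then $W\ge\sqrt3$, because $\psi(f)=1$. The symmetry of $\{w_k\}$ gives $\sup V\ge W+\theta_if(y_{s_i})$. Since all radii are less than $1$,
$$\liminf_i\theta_if(w_{k_i})\ge W-1>0.$$
In particular $(k_i)$ is bounded. The intervals $[2^{-k},\frac32 2^{-k}]$ are disjoint, so $k_i$ eventually equals an index $k$ determined by $\lambda_*$. Then $\theta_i$ eventually equals the sign $\theta$ of $f(w_k)$.

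The supremum of $V$ is not attained, because the mean of $V(\theta,k,s0)$ and $V(\theta,k,s1)$ exceeds $V(\theta,k,s)$. Hence $|s_i|\to\infty$, and $(*)$ supplies a branch $\beta$. The sign $\theta$, the index $k$ and the branch $\beta$ depend only on $u$.

Consequently, for each $n$, every maximizing sequence for $f$ in $A$ eventually lies within $2\varepsilon$ of $\theta(w_k+C_{\beta|n})$. If $f$ attained its supremum on $B$ at $x$, then Proposition 3 would give
$$\operatorname{dist}(\theta x-w_k,C_{\beta|n})\le2\varepsilon<c\qquad\text{for all }n.$$
This is impossible, since the tree is escaping.

(ii) If $T(B)$ were closed, it would be weakly compact. Every functional in the range of $T^*$ would then attain its supremum on $B$, contrary to (i). □

The next result is the counterpart for cones. It should be compared with [4, Theorem 1].

**Theorem 2** *Suppose that a separable Banach space $X$ contains an escaping $d$-thin tree. Then there is a closed convex cone $K\subseteq X$, with a bounded base, which has the following property. For every $m\ge2d+6$ there are open sets $\mathcal U,\mathcal V\subseteq L(X,\mathbb R^m)$, with $\mathcal U\cup\mathcal V$ dense and $\mathcal V\ne\varnothing$, such that*

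*(i) $T(K)=\mathbb R^m$ for every $T\in\mathcal U$;*

*(ii) $\ker(T)\cap K=\{0\}$ and $T(K)$ is not closed for every $T\in\mathcal V$.*

**Proof:** Again put $\varepsilon:=c/3$. Choose a sequence $(w_k)$ in $\varepsilon B_X$ with dense span which admits biorthogonal functionals $(w_k^*)$. For $0\le\lambda\le1$ put
$$E_\lambda:=\Big\{\sum_k(4^{-k}+\lambda8^{-k})^{1/2}h_kw_k:\sum_kh_k^2\le1\Big\}\subseteq\varepsilon B_X.$$
Its support function is $(Q_0+\lambda Q_1)^{1/2}$, where $Q_0(f):=\sum4^{-k}f(w_k)^2$ and $Q_1(f):=\sum8^{-k}f(w_k)^2$. Put
$$A:=\bigcup_{s\in\mathcal S}(y_s+E_{\tau(s)}),\qquad C:=\overline{\operatorname{conv}}\,A,\qquad K:=\{tx:t\ge0,\ x\in C\}.$$
After translating the tree, we may assume that some $\varphi\in X^*$ satisfies $\varphi\ge1$ on $C$. Since $C$ is closed and bounded, $K$ is closed and its base $K\cap\{\varphi=1\}$ is bounded.

The sets
$$\mathcal U:=\{T:0\in\operatorname{int}T(C)\},\qquad\mathcal O:=\{T:0\notin\overline{T(C)}\}$$
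are open, and (i) is clear. If $T\notin\mathcal U$, there is a unit vector $u$ with $T^*u\ge0$ on $C$. Then $T+t\varphi(\cdot)u\in\mathcal O$ for all $t>0$. So $\mathcal U\cup\mathcal O$ is dense, and taking $T=0$ shows that $\mathcal O\ne\varnothing$.

Let $\mathcal G$ consist of those $T$ for which $Q_0\circ T^*$ is nondegenerate and $Q_1\circ T^*$ has $m$ distinct eigenvalues relative to it. This says that a certain continuous polynomial in $T$, a determinant times a discriminant, is nonzero. The polynomial is nonzero at $(w_1^*,\dots,w_m^*)$, so $\mathcal G$ is open and dense. Put $\mathcal V:=\mathcal O\cap\mathcal G$.

Let $T\in\mathcal V$. Clearly $\ker(T)\cap K=\{0\}$. After a linear change of coordinates in $\mathbb R^m$, the support function of $T(E_\lambda)$ is the function $\psi_\lambda$ of Proposition 2. Let $\Gamma$ be the closure of $\{(Ty_s,\tau(s)):s\in\mathcal S\}$. The cone $Y$ of that proposition is then the positive dual cone $T(K)^+$. It has interior points because $T\in\mathcal O$, and it is not all of $\mathbb R^m$. So there is a nonzero $u\in\partial Y$ for which all $\gamma\in\Gamma$ with $g_\gamma(u)=0$ have the same second coordinate.

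Suppose that $T(K)$ is closed. Then $T(K)=Y^+$, so $T(K)$ contains a nonzero vector orthogonal to $u$. Hence $f:=T^*u$, which is nonnegative on $C$, vanishes at some $x\in C$.

Let $a_i\in y_{s_i}+E_{\tau(s_i)}$ satisfy $f(a_i)\to0$. The minimum of $f$ on $y_s+E_{\tau(s)}$ is $f(y_s)-\psi_{\tau(s)}(u)$. By the choice of $u$, therefore, $\tau(s_i)$ converges to a limit that depends only on $u$. Each of these minima is strictly positive, since it exceeds the mean of the nonnegative minima at $s0$ and $s1$. Hence $|s_i|\to\infty$.

By $(*)$ and Proposition 3, applied to $-f$, there is a branch $\beta$ with $\operatorname{dist}(x,C_{\beta|n})\le\varepsilon<c$ for all $n$. This contradiction proves (ii). □

Combining these theorems with Lemma 1 and the examples gives the results announced in the introduction.

**Corollary 1** *Let $X$ be a separable Banach space and let $d$ be an integer. Suppose that one of the following holds.*

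*(a) $X$ has a closed subspace $Z$ failing the RNP such that $Z^{**}/Z$ has type $q>1$, and $d>q/(q-1)$.*

*(b) $X$ contains an isomorphic copy of $JT_*$, and $d=2$.*

*(c) $X$ contains an isomorphic copy of $c_0$, and $d=1$.*

*Then the conclusions of Theorems 1 and 2 hold. For the norm of Theorem 1, the norm-attaining functionals contain no subspace of dimension greater than $d$, no subspace of finite codimension greater than $d$ is proximinal, and no projection of finite rank greater than $d$ has norm one.*

**Proof:** In each case $X$ contains an escaping $d$-thin tree. The assertion about functionals follows from Theorem 1(i). The quotient mapping by a proximinal subspace sends $B$ onto the closed unit ball of the quotient, and a norm-one projection sends $B$ onto the closed unit ball of its range. So the other two assertions follow from Theorem 1(ii). □

Case (c) recovers the theorems of Read and Rmoutil, and the existence theorem of [9] for separable spaces. Cases (a) and (b) include spaces that contain no copy of $c_0$.

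**Corollary 2** *There is a separable Banach space of type 2 whose unit ball has non-closed image under every bounded linear mapping of finite rank at least four. In particular, it has no proximinal subspace of finite codimension at least four.*

**Proof:** James [8] constructed a non-reflexive space of type 2. Since it is not superreflexive, some space finitely representable in it fails the RNP [16, Chapter 11]. That space has a separable closed subspace $X$ failing the RNP. Then $X$ has type 2, and hence so do $X^{**}$ and $X^{**}/X$. Apply Corollary 1(a) with $d=3$. □

Our arguments leave two questions open. We do not know whether the rank bounds are optimal, and in particular whether every renorming of $JT_*$ has a proximinal subspace of codimension two. Nor do we know whether the conclusion of Theorem 1 holds, for some $d$, in every separable space failing the RNP.
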